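# Beyond logarithmic stability for the initial state of stochastic heat equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the heat equation with one multiplicative Brownian noise and bounded, deterministic, time-independent coefficients. We ask how stably an initial state bounded in $H^1$ is determined by the solution at one later time, known up to an error $\varepsilon$ in mean square. Without noise the stability is logarithmic. We prove that the best modulus of continuity such an equation can have is
$$\exp\Big(-c\sqrt{\log(1/\varepsilon)\,\log\log(1/\varepsilon)}\Big),$$
up to the value of $c$. This modulus is attained on $\mathbb R^N$, from equidistributed balls and for every potential, once an arbitrarily small multiple of one explicit $C^1$ function is added to any $W^{2,\infty}$ noise coefficient. On the torus with a smooth potential, almost every $C^1$ noise coefficient, in the sense of prevalence, gives a modulus at most $\exp(-c(\log(1/\varepsilon))^{1/3})$.

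## 1. Introduction

Recovering the initial state of a heat equation from a later state is a model ill-posed problem. Continuous dependence returns under an a priori bound (see [8]), but it is very weak. If the initial state is bounded in $H^1$, an error $\varepsilon$ in the data can produce an error of order $(\log(1/\varepsilon))^{-1/2}$. Such logarithmic rates are usually explained by the compression of the forward map, whose singular values decay exponentially in a power of their index (see [9, 18]). One may ask whether this barrier survives a random perturbation of the equation.

For deterministic equations, quantitative unique continuation at one time was developed in [19]. Observability from measurable sets with bounded space-time potentials was obtained recently in [21]. For stochastic parabolic equations, unique continuation was proved in [22]. In [14], Carleman estimates gave conditional stability for the problem backward in time. In [16], an interpolation inequality at one time was proved on bounded convex domains. In [12], which is our starting point, Liu, Yang, Zeng and Zhang established such an inequality on $\mathbb R^N$ with equidistributed observation sets. We refer to [15] for an account of the related inverse problems. In these estimates the noise is an error term, and the stability they give for the initial state is at best logarithmic.

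There are signs that noise can help. In [11], noise restores unique continuation across characteristic surfaces for wave equations. In [6], a sufficiently nondegenerate noise moves energy to low frequencies and yields lower bounds for Lyapunov exponents. We know of no earlier result in which a single Brownian motion with a time-independent coefficient breaks the logarithmic barrier, or in which the limit of such an improvement is determined.

This paper does both. Without noise, resolving the initial state at length scale $1/k$ costs a factor $e^{Ck^2}$. We prove the following for deterministic, time-independent coefficients.

- An arbitrarily small $C^1$ perturbation of any $W^{2,\infty}$ noise coefficient reduces the cost to $\exp(C(\log k)^2/\log\log k)$ (Theorem 2.1).
- No bounded coefficients give a smaller order. In particular, Hölder stability never holds (Theorem 2.2).
- On the torus with a smooth potential, the cost is at most $\exp(C(\log k)^3)$ for almost every $C^1$ noise coefficient (Theorem 2.4).
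- On the torus, for Gaussian noise coefficients of Sobolev type and almost every intensity, the singular values decay at the extremal rate, up to a triple logarithm in the exponent (Theorem 2.5).

As in [12, 14, 16], the datum is the random field at time $T$, and errors are measured in mean square. Nothing is claimed about recovery from a single realization.

The proofs rest on a Lyapunov inequality for the mean-square norm of the final state. It allows us to apply certain products of resolvents and of the noise coefficient to the initial state at polynomial cost. We encode a small family of trigonometric functions as amplitudes of high-frequency waves in the noise coefficient, and we extract them by rational filters. Every plane wave of frequency up to $k$ on a fine grid is then a product of about $\log k/\log\log k$ of them. The filters are Blaschke products, as in the moment method [4]. Producing multipliers from quadratic expressions is akin to saturation in bilinear control [3]. The converse is a dimension count in the spirit of [9, 18], using low-rank approximation as for generalized Lyapunov equations [1]. For typical coefficients we add Cartan's estimate and a net argument familiar from random matrix theory [20].

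Section 2 states the results, and Section 3 collects auxiliary lemmas. Sections 4–6 contain the proofs. Section 7 gives an application to control and discusses the assumptions.

## 2. Problem formulation and main results

Let $W$ be a one-dimensional standard Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\mathbb F$. Let $N\ge1$ and $T>0$, and let $D$ be $\mathbb R^N$ or $\mathbb T^N=(\mathbb R/2\pi\mathbb Z)^N$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(D)$. Consider
$$
\begin{cases}
\mathrm d\varphi-\Delta\varphi\,\mathrm dt=a\varphi\,\mathrm dt+b\varphi\,\mathrm dW(t)&\text{in }D\times(0,+\infty),\\
\varphi(0)=\varphi_0\in L^2(D).
\end{cases}\tag{2.1}
$$
**The coefficients $a,b\in L^\infty(D)$ are real, deterministic and independent of time.** The equation is well posed (see [17]). Its forward map is
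$$
\mathcal S_b:L^2(D)\to L^2(\Omega;L^2(D)),\qquad \mathcal S_b\varphi_0=\varphi(T),\qquad \|\mathcal S_b\varphi_0\|^2=\mathbb E\int_D|\varphi(x,T)|^2\mathrm dx .
$$

Following [12], we call $\omega\subset\mathbb R^N$ *equidistributed* if it has the following form for some $0<r<R$. The space is tiled by cubes of side $2R$ with centers $x_i$, and $\omega=\bigcup_i\omega_i$, where $\omega_i$ is open and $B_r(x_i)\subset\omega_i\subset B_R(x_i)$. Put
$$
\Lambda(k)=\frac{(\log k)^2}{\log\log k},\qquad k\ge16 .
$$
This function is increasing, $\Lambda(k)\ge\log k$, and $\Lambda(k^p)\le p^2\Lambda(k)$ for $p\ge1$. Positive constants $c,C$ may depend on $N,T$, the coefficients and the observation sets. They never depend on $\varphi_0$ or on the large parameters.

**Theorem 2.1.** *There is a real function $b_*\in C^1(D)\cap W^{1,\infty}(D)$, depending only on $D$, with the following property. Let $a\in L^\infty(D)$ and*
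$$
b=b_0+\beta b_*,\qquad b_0\in W^{2,\infty}(D),\quad \beta\in\mathbb R\setminus\{0\}.\tag{2.2}
$$
*Then, for all $k\ge16$ and $\varphi_0\in H^1(D)$,*
$$
\|\varphi_0\|\le e^{C\Lambda(k)}\|\mathcal S_b\varphi_0\|+k^{-1}\|\varphi_0\|_{H^1}.\tag{2.3}
$$
*If $D=\mathbb R^N$ and $\omega$ is equidistributed, then $\|\mathcal S_b\varphi_0\|$ can be replaced by $\big(\mathbb E\int_\omega|\varphi(x,T)|^2\mathrm dx\big)^{1/2}$.*

The order $\Lambda(k)$ cannot be improved, whatever the coefficients are.

**Theorem 2.2.** *Let $a,b\in L^\infty(D)$, and let $B\subset D$ be a ball. For every large $k$ there is a real $\varphi_0\in H^1(D)$, supported in $B$, such that $\|\varphi_0\|=1$, $\|\varphi_0\|_{H^1}\le k$ and*
$$
\mathbb E\int_D|\varphi(x,T)|^2\mathrm dx+\mathbb E\int_0^T\!\!\int_{D\setminus B}|\varphi(x,t)|^2\mathrm dx\,\mathrm dt\le e^{-c\Lambda(k)} .
$$

Together, the two theorems determine the optimal modulus of continuity.

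**Corollary 2.3.** *Let $D=\mathbb R^N$, let $\omega$ be equidistributed, and set*
$$
\mathfrak m(\varepsilon)=\sup\Big\{\|\varphi_0\|:\ \|\varphi_0\|_{H^1}\le1,\ \ \mathbb E\int_\omega|\varphi(x,T)|^2\mathrm dx\le\varepsilon^2\Big\},\qquad L=\log\frac1\varepsilon .
$$
*For all $a,b\in L^\infty(\mathbb R^N)$ and small $\varepsilon$, we have $\mathfrak m(\varepsilon)\ge e^{-C\sqrt{L\log L}}$. If $b$ has the form (2.2), then also $\mathfrak m(\varepsilon)\le e^{-c\sqrt{L\log L}}$.*

The next two theorems concern typical noise coefficients.

**Theorem 2.4.** *Let $D=\mathbb T^N$. There is a Borel probability measure $\mathfrak p$ on $C^1(\mathbb T^N)$ with the following property. Let $a\in C^\infty(\mathbb T^N)$ and $b_0\in W^{1,\infty}(\mathbb T^N)$. For $\mathfrak p$-almost every $g$, the coefficient $b=b_0+g$ satisfies*
$$
\|\varphi_0\|\le e^{C(\log k)^3}\|\mathcal S_b\varphi_0\|+k^{-1}\|\varphi_0\|_{H^1}\qquad(k\ge16,\ \varphi_0\in H^1).\tag{2.4}
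$$

Thus the coefficients satisfying (2.4) are prevalent in $C^1(\mathbb T^N)$ in the sense of [7]. Taking $\log k=cL^{1/3}$ gives the modulus $e^{-cL^{1/3}}$.

For $s>N/2$, the *Gaussian field of order $s$* is $G=\sum_j(1+\lambda_j)^{-s/2}\xi_j\phi_j$. Here $(\phi_j)$ is the real trigonometric orthonormal basis, $-\Delta\phi_j=\lambda_j\phi_j$, and the $\xi_j$ are independent standard normal variables. Its samples are in $C^r$ if $s>r+N/2$. The laws of $G$ and $G+f$ are at total variation distance at most $\|f\|_{H^s}$ (see [2]). A sample is always frozen before (2.1) is solved. We write $\operatorname{Prob}$ for probabilities concerning the choice of a coefficient.

**Theorem 2.5.** *Let $D=\mathbb T^N$ and $a\in L^\infty(\mathbb T^N)$. Then $\mathcal S_b$ is compact, and its singular values $\sigma_j$ satisfy the following bounds for large $j$.*

*(i) For every $b\in L^\infty$, $\sigma_j\le e^{-c\Lambda(j)}$.*

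*(ii) For $b$ of the form (2.2), $\sigma_j\ge e^{-C\Lambda(j)}$.*

*(iii) Let $G$ be the Gaussian field of order $s>N/2$. For almost every $\beta\in\mathbb R$ and almost every sample, $b=\beta G$ gives $\sigma_j\ge e^{-C\Lambda(j)\log\log\log j}$.*

**Remark 2.6.** If $b$ is constant, then $\|\mathcal S_b\varphi_0\|=e^{b^2T/2}\|e^{T(\Delta+a)}\varphi_0\|$. In that case $\mathfrak m(\varepsilon)\ge cL^{-1/2}$, and $\log(1/\sigma_j)$ is of order $j^{2/N}$.

## 3. Preliminary lemmas

Fix $M\ge\max(1,\|b\|_\infty)$, and set
$$
\gamma=1+\|a\|_\infty+M^2,\qquad \mathcal L=-\Delta-a+\gamma,\qquad R_\lambda=\lambda(\mathcal L+\lambda)^{-1}\quad(\lambda>0).
$$
The operator $\mathcal L$ is self-adjoint and $\mathcal L\ge1+M^2$. The norm $\|\mathcal L^{r/2}\cdot\|$ is equivalent to that of $H^r$ for $r=\pm1,\pm2$.

We allow complex initial states. For $\varphi_0=\psi$, put $u=e^{-\gamma t}\varphi$ and
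$$
q_t(\psi)=\big(\mathbb E\|u(t)\|^2\big)^{1/2},\qquad q=q_T=e^{-\gamma T}\|\mathcal S_b\,\cdot\,\| .
$$
We write $q(\cdot,\cdot)$ for the Hermitian form of $q$, and $q^b$ when the dependence on $b$ matters.

Iterating the mild formulation gives the orthogonal Wiener chaos expansion (see [13])
$$
u(t)=\sum_{n\ge0}\int_{0<t_1<\dots<t_n<t}e^{-(t-t_n)\mathcal L}\,b\,e^{-(t_n-t_{n-1})\mathcal L}\cdots b\,e^{-t_1\mathcal L}\psi\ \mathrm dW(t_1)\cdots\mathrm dW(t_n).\tag{3.1}
$$
The $n$th term is homogeneous of degree $n$ in $b$ and has norm at most $\|b\|_\infty^n(t^n/n!)^{1/2}\|\psi\|$. Hence $b\mapsto\mathcal S_b$ extends to an entire function on complex $L^\infty$. It is bounded and Lipschitz on bounded sets.

**Lemma 3.1.** *The function $t\mapsto q_t(\psi)$ is nonincreasing, $q_0(\psi)=\|\psi\|$, and*
$$
q_t(\psi)^2=q_{t-\delta}(e^{-\delta\mathcal L}\psi)^2+\int_0^\delta q_{t-s}(be^{-s\mathcal L}\psi)^2\,\mathrm ds\qquad(0\le\delta\le t).\tag{3.2}
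$$
*The same holds for the equation on a ball with the Dirichlet condition.*

*Proof.* Itô's formula gives $\frac{\mathrm d}{\mathrm dt}\mathbb E\|u\|^2=-2\mathbb E\|\mathcal L^{1/2}u\|^2+\mathbb E\|bu\|^2\le0$. For (3.2), apply the Itô isometry to (3.1). The term $n=0$ and the regions $t_1>\delta$ give the first term on the right. The regions $t_1=s\le\delta$ give the integral. ∎

The following lemma is the basis of all our lower bounds.

**Lemma 3.2.** *We have $\|e^{-T\mathcal L}\psi\|\le q(\psi)\le\|\psi\|$, and*
$$
q(b\psi)^2\le2\operatorname{Re}q(\mathcal L\psi,\psi)\qquad(\psi\in H^2).\tag{3.3}
$$
*For $t,\lambda>0$, the operators $e^{-t\mathcal L}$, $R_\lambda$, $I-R_\lambda$ and $I-2R_\lambda$ do not increase $q$. Moreover,*
$$
q(bR_\lambda\psi)\le\sqrt\lambda\,q(\psi).\tag{3.4}
$$

*Proof.* The first assertion follows from Lemma 3.1 with $\delta=t=T$. By (3.2) and monotonicity,
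$$
q(e^{-\delta\mathcal L}\psi)^2+\int_0^\delta q(be^{-s\mathcal L}\psi)^2\,\mathrm ds\le q(\psi)^2\qquad(0\le\delta\le T).
$$
So the semigroup does not increase $q$. Dividing by $\delta$ and letting $\delta\to0$ gives (3.3).

For $v\in H^2$,
$$
q((\mathcal L\pm\lambda)v)^2=q(\mathcal Lv)^2+\lambda^2q(v)^2\pm2\lambda\operatorname{Re}q(\mathcal Lv,v).
$$
By (3.3), $q((\mathcal L+\lambda)v)$ dominates each of $\lambda q(v)$, $q(\mathcal Lv)$, $q((\mathcal L-\lambda)v)$ and $\sqrt\lambda\,q(bv)$. Take $v=(\mathcal L+\lambda)^{-1}\psi$. ∎

The next two lemmas use standard arguments and are proved in the Appendix.

**Lemma 3.3.** *For $0<\eta\le1/2$ there is a subspace $\mathcal X\subset L^2(0,1)$ of dimension at most $C\log^2(1/\eta)$ such that every function $s\mapsto e^{-\lambda s}$, $\lambda\ge0$, is within distance $\eta$ of $\mathcal X$.*

**Lemma 3.4.** *Let $b_1,f$ be real functions bounded by $M$. Let $E$ be a $2d$-dimensional space of real functions in $L^2(D)$, and suppose that $\|\mathcal S_{b_1}v\|\ge e^{-\Theta}\|v\|$ on $E$, where $\Theta\ge1$. Let $0<\eta\le1/2$. Then, for all $z\in[-1,1]$ outside a set of measure at most $\eta$,*
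$$
\sigma_d\big(\mathcal S_{b_1+zf}|_E\big)\ge e^{-C\Theta\log(1/\eta)},\qquad C=C(a,M,T).
$$

Finally, we quote the results that pass to a partial observation.

**Lemma 3.5** ([12, Theorem 2.1 and Corollary 2.2]). *Let $D=\mathbb R^N$, $a\in L^\infty$ and $b\in W^{1,\infty}$. Let $\omega$ be equidistributed, and let $\mathcal I\subset(0,T)$ have positive measure. There are $\theta\in(0,1)$ and $C$ such that*
$$
\|\mathcal S_b\varphi_0\|^2\le C\|\varphi_0\|^{2\theta}\Big(\mathbb E\int_\omega|\varphi(x,T)|^2\mathrm dx\Big)^{1-\theta},\qquad
\|\mathcal S_b\varphi_0\|^2\le C\,\mathbb E\int_{\omega\times\mathcal I}|\varphi|^2\mathrm dx\,\mathrm dt .
$$

## 4. Proof of Theorem 2.1

We first construct the part of $b_*$ that serves one scale. For an integer $J\ge2$, set
$$
\kappa=J^J,\qquad \mu=\kappa^{N+11},\qquad K=\mu^{20},\qquad
P=\begin{cases}\kappa,&D=\mathbb R^N,\\1,&D=\mathbb T^N.\end{cases}
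$$
Then $J\log K\le C\Lambda(\kappa)$ for large $J$. Also, any quantity bounded by $e^{CJ}$ is at most $\kappa$ for large $J$. We use this repeatedly to absorb constants.

Enumerate as $e_1,\dots,e_m$ the functions
$$
\cos(dJ^jx_i/P),\quad\sin(dJ^jx_i/P),\qquad 1\le d<J,\quad 0\le j\le4J,\quad1\le i\le N .
$$
Thus $m\le8NJ^2$. Define
$$
w_p=\sqrt{2+e_p},\qquad A_p=\lfloor Ke^{p/J}\rfloor,\qquad g_J(x)=\sum_{p=1}^m w_p(x)\cos(A_px_1).
$$
For each fixed integer $r\ge0$ and large $J$, we have
$$
K\le A_p\le Ke^{8NJ},\qquad \Big|\log\frac{A_p}{A_{p'}}\Big|\ge\frac{|p-p'|}{2J},\qquad \|g_J\|_{W^{r,\infty}}\le\kappa(\kappa K)^r.\tag{4.1}
$$
Moreover, $|w_p|\le2$, $\|w_p\|_{W^{1,\infty}}\le\kappa^5$ and $\|w_p\|_{W^{2,\infty}}\le\kappa^{10}$.

**Lemma 4.1.** *There are $J_0$ and $C$, depending only on $N,a,M,T$, with the following property. Let $J\ge J_0$ and $0<|\tau|\le1$. Suppose that $\|b\|_\infty\le M$ and*
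$$
b=b'+\tau g_J+b'',\qquad \|b'\|_{W^{2,\infty}}\le|\tau|K^{7/4},\qquad\|b''\|_\infty\le|\tau|K^{-1/4}.\tag{4.2}
$$
*Then*
$$
\|\psi\|\le(K/|\tau|)^{11NJ}q(\psi)+C\kappa^{-1}\|\psi\|_{H^1}\qquad(\psi\in H^1).
$$

*Proof.* **Step 1. Filters.** For $1\le p\le m$, put
$$
h_p^0(\lambda)=\frac{K^2\lambda^2}{(\lambda+K^2)^3}\prod_{p'\ne p}\frac{\lambda-A_{p'}^2}{\lambda+A_{p'}^2},\qquad h_p=\frac{h_p^0}{h_p^0(A_p^2)} .
$$
At $\lambda=A_p^2$, the factor with index $p'$ has modulus $\tanh|\log(A_p/A_{p'})|$. We have
$$
\sum_{j\ge1}\log\coth\frac j{2J}\le2J\int_0^\infty\log\coth t\,\mathrm dt\le CJ.
$$
So (4.1) gives $|h_p^0(A_p^2)|\ge e^{-CJ}\ge\kappa^{-1}$.

The function $h_p^0$ is a product of $m+2$ factors. On $[0,\infty)$, each is bounded by $1$ and has derivative bounded by $2K^{-2}$. Hence, for $\lambda\ge0$,
$$
h_p(A_{p'}^2)=\delta_{pp'},\qquad|h_p(\lambda)|\le\kappa\min(1,\lambda K^{-2})^2,\qquad|h_p'(\lambda)|\le\kappa^2K^{-2}.\tag{4.3}
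$$
Since $h_p^0(\mathcal L)=R_{K^2}(I-R_{K^2})^2\prod_{p'\ne p}(I-2R_{A_{p'}^2})$, Lemma 3.2 gives
$$
q(b\,h_p(\mathcal L)\psi)\le\kappa K\,q(\psi).\tag{4.4}
$$

**Step 2. Extraction of $e_p$.** Write $R=R_\mu$, and define
$$
\mathcal T_p=2\tau^{-2}R\,b\,h_p(\mathcal L)\,b\,R-2R^2 .
$$
We claim that
$$
q(\mathcal T_p\psi)\le\tfrac12(K/\tau)^2q(\psi),\qquad\|\mathcal T_p-Re_pR\|_{L^2\to L^2}\le\mu^{-1}.\tag{4.5}
$$
The first bound follows from Lemma 3.2 and (4.4), which give the constant $2\tau^{-2}\kappa K\sqrt\mu+2$.

For the second bound, let $f,v$ have norm one in $H^2$. Expand $\tau^{-2}\langle h_p(\mathcal L)bf,bv\rangle$ according to (4.2). We have $\|\mathcal L(b'f)\|\le C|\tau|K^{7/4}$, and the same for $v$. By (4.3):

- the term containing $b'$ twice is at most $C\kappa K^{-4}K^{7/2}$;
- the terms containing $b'$ once are at most $C\kappa^2K^{-2}K^{7/4}$;
- the other terms containing $b''$ are at most $C\kappa^2K^{-1/4}$.

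It remains to treat $\langle h_p(\mathcal L)g_Jf,g_Jv\rangle$. We use the identity
$$
(\mathcal L-A^2)\big(\phi\cos(Ax_1)\big)=2A\sin(Ax_1)\,\partial_1\phi+\cos(Ax_1)\,\mathcal L\phi .\tag{4.6}
$$
For $f_{p'}=w_{p'}\cos(A_{p'}x_1)f$, it gives $\|(\mathcal L-A_{p'}^2)f_{p'}\|\le\kappa^7K$. The spectral theorem and (4.3) then yield $\|h_p(\mathcal L)f_{p'}-\delta_{pp'}f_{p'}\|\le\kappa^9K^{-1}$. Therefore
$$
\langle h_p(\mathcal L)g_Jf,g_Jv\rangle=\sum_{p'}\int_Dw_pw_{p'}\cos(A_px_1)\cos(A_{p'}x_1)f\bar v\,\mathrm dx+O(\kappa^{11}K^{-1}).
$$
Every nonzero frequency $A_p\pm A_{p'}$ has modulus at least $K/(2J)$. One integration by parts bounds the total contribution of these frequencies by $\kappa^6K^{-1}$. The remaining term is $\frac12\langle w_p^2f,v\rangle$. Altogether,
$$
\big|2\tau^{-2}\langle h_p(\mathcal L)bf,bv\rangle-\langle(2+e_p)f,v\rangle\big|\le\kappa^{12}K^{-1/4}.
$$
Since $\|R\|_{L^2\to H^2}\le C\mu$ and $K^{1/4}=\mu^5$, this proves (4.5).

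**Step 3. Plane waves.** Let $\xi=\nu/P$, where $\nu\in\mathbb Z^N$ and $|\nu_i|\le\kappa^4$. Expand each $|\nu_i|$ in base $J$. This gives
$$
e^{\mathrm i\xi\cdot x}=\chi_1\cdots\chi_n,\qquad n\le5NJ,
$$
where each $\chi_l$ is a plane wave of the form $e_p\pm\mathrm ie_{p'}$. Let $\mathcal U_l=\mathcal T_p\pm\mathrm i\mathcal T_{p'}$ be the corresponding operator, and put $\mathcal U=\mathcal U_1\cdots\mathcal U_n$. The operators $R\chi_lR$ are contractions of $L^2$. Hence (4.5) gives
$$
q(\mathcal U\psi)\le(K/|\tau|)^{10NJ}q(\psi),\qquad\Big\|\mathcal U-\prod_lR\chi_lR\Big\|\le(1+2/\mu)^n-1\le4n/\mu .
$$

Now remove the factors $R$ from $e^{-T\mathcal L}\prod_lR\chi_lR$ one at a time, from left to right. Each of the $2n$ errors is $e^{-T\mathcal L}\chi(R-I)$ times a contraction, where $\chi$ is a partial product of the $\chi_l$. Taking adjoints, we bound its norm by
$$
\mu^{-1}\|\mathcal L\bar\chi e^{-T\mathcal L}\|\le C\kappa^8/\mu .
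$$
Thus $\|e^{-T\mathcal L}(\mathcal U-e^{\mathrm i\xi\cdot x})\|\le\kappa^{-N-2}$. By Lemma 3.2,
$$
\|e^{-T\mathcal L}(e^{\mathrm i\xi\cdot x}\psi)\|\le(K/|\tau|)^{10NJ}q(\psi)+\kappa^{-N-2}\|\psi\|.\tag{4.7}
$$

**Step 4. Recovery of $\psi$.** Regard functions on $\mathbb T^N$ as periodic functions on $\mathbb R^N$. By the Feynman–Kac formula, the kernel $\mathcal K$ of $e^{-T\mathcal L}$ satisfies $cp_T(y-x)\le\mathcal K(x,y)\le p_T(y-x)$, where $p_T$ is the heat kernel of $\mathbb R^N$. Put
$$
F(z)=\prod_{i=1}^N\cos^{2P^2\kappa^2}\Big(\frac{z_i}{2P}\Big)=\sum_\xi c_\xi e^{\mathrm i\xi\cdot z}.
$$
The frequencies $\xi$ are among those of Step 3, $c_\xi\ge0$, and $\sum c_\xi=1$. Hence the norm of
$$
\Psi(x)=\int_{\mathbb R^N}\mathcal K(x,y)F(y-x)\psi(y)\,\mathrm dy=\sum_\xi c_\xi e^{-\mathrm i\xi\cdot x}\,e^{-T\mathcal L}(e^{\mathrm i\xi\cdot}\psi)(x)
$$
is bounded by the right side of (4.7).

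We have $F\ge c$ for $|z|\le\kappa^{-1}$, and $0\le F(z)\le e^{-\kappa^2|z|^2/4}$ on $[-\pi P,\pi P]^N$. Let $|z|_D$ be the distance from $z$ to $0$ in $D$. Then
$$
\int Fp_T\,\mathrm dz\ge c\kappa^{-N},\qquad\int|z|_DFp_T\,\mathrm dz\le C\kappa^{-N-1}.
$$
For the second bound we used periodicity if $D=\mathbb T^N$, and the decay of $p_T$ for $|z|\ge\pi\kappa$ if $D=\mathbb R^N$. Finally,
$$
c\kappa^{-N}|\psi(x)|\le|\Psi(x)|+\int F(z)p_T(z)\,|\psi(x+z)-\psi(x)|\,\mathrm dz .
$$
Taking $L^2$ norms gives $\|\psi\|\le C\kappa^N\|\Psi\|+C\kappa^{-1}\|\nabla\psi\|$. The lemma follows. ∎

**Proof of Theorem 2.1.** Let $J_n=10^n$, and let $\kappa_n,K_n$ be the corresponding parameters. Then $\kappa_n^{10}\le\kappa_{n+1}\le\kappa_n^{20}$, and likewise for $K_n$. Define
$$
b_*=\sum_{n\ge1}K_n^{-3/2}g_{J_n}.
$$
For large $n$ and $r=0,1,2$, the $n$th term has $W^{r,\infty}$ norm at most $K_n^{r-11/8}$, by (4.1). So $b_*\in C^1\cap W^{1,\infty}$.

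Let $b$ be as in (2.2). At level $n$, take $\tau=\beta K_n^{-3/2}$. Let $b'$ consist of $b_0$ and the earlier terms of $\beta b_*$, and let $b''$ consist of the later terms. Then
$$
\|b'\|_{W^{2,\infty}}\le CK_n^{1/16},\qquad\|b''\|_\infty\le CK_n^{-10}.
$$
Thus (4.2) holds for all $n\ge n_0$, and Lemma 4.1 gives
$$
\|\varphi_0\|\le e^{C\Lambda(\kappa_n)}\|\mathcal S_b\varphi_0\|+C\kappa_n^{-1}\|\varphi_0\|_{H^1}.
$$
Given $k$, choose the least $n\ge n_0$ with $C\kappa_n^{-1}\le k^{-1}$. Then $\kappa_n\le k^{C}$, and (2.3) follows.

Now let $\omega$ be equidistributed. Lemma 3.5 and Young's inequality give, for all $\eta>0$,
$$
\|\mathcal S_b\varphi_0\|\le\eta\|\varphi_0\|+C\eta^{-\theta/(1-\theta)}\Big(\mathbb E\int_\omega|\varphi(x,T)|^2\mathrm dx\Big)^{1/2}.
$$
Insert this in (2.3), with $2k$ in place of $k$, and take $\eta=(2k)^{-1}e^{-C\Lambda(2k)}$. ∎

## 5. Proofs of Theorem 2.2 and Corollary 2.3

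We first work on a compact domain.

**Lemma 5.1.** *Consider the equation on $\mathbb T^N$, or on a ball with the Dirichlet condition. For large $\lambda$, there is a closed subspace of real $L^2$, of codimension at most $C\lambda^{4+N/2}$, on which*
$$
q_t(\psi)\le e^{-\Lambda(\lambda)/5}\|\psi\|\qquad\text{for all }t\ge\lambda^{-1/4}.
$$

*Proof.* Set
$$
n=\Big\lfloor\frac{\log\lambda}{\log\log\lambda}\Big\rfloor,\qquad\delta=\lambda^{-1/2},\qquad\eta=\lambda^{-n}.
$$
Let $\mathcal X$ be given by Lemma 3.3. For large $\lambda$ we have $1+\dim\mathcal X\le(\log\lambda)^4$.

Put $V_0=L^2$. Given $V_j$, let $\Pi_j$ be the orthogonal projection onto $V_j^\perp$, and define
$$
V_{j+1}=\Big\{\psi:\ \mathbf 1_{[0,\lambda]}(\mathcal L)\psi=0,\ \ \int_0^1f(s)\,\Pi_jbe^{-s\mathcal L}\psi\,\mathrm ds=0\ \text{ for all }f\in\mathcal X\Big\}.
$$
The operator $\mathcal L$ has at most $C\lambda^{N/2}$ eigenvalues in $[0,\lambda]$. Hence
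$$
\operatorname{codim}V_{j+1}\le C\lambda^{N/2}+\dim\mathcal X\cdot\operatorname{codim}V_j.
$$
It follows that $\operatorname{codim}V_n\le C\lambda^{N/2}(\log\lambda)^{4n}\le C\lambda^{4+N/2}$.

We prove by induction that $q_{j\delta}\le\lambda^{-j/4}\|\cdot\|$ on $V_j$ for $j\le n$. This is clear for $j=0$. If it holds for some $j<n$, then
$$
q_{j\delta}(v)\le\|\Pi_jv\|+\lambda^{-j/4}\|v\|\qquad(v\in L^2).\tag{5.1}
$$
Let $\psi\in V_{j+1}$ have norm one. Let $\mathcal P$ be the orthogonal projection onto $\mathcal X$, acting in the variable $s$. By the definition of $V_{j+1}$,
$$
\Pi_jbe^{-s\mathcal L}\psi=\Pi_jb(I-\mathcal P)e^{-s\mathcal L}\psi .
$$
Expanding $\psi$ in eigenfunctions shows that this function has norm at most $M\eta$ in $L^2(0,1;L^2)$. Also, $\int_0^\infty\|be^{-s\mathcal L}\psi\|^2\mathrm ds\le M^2/\lambda$. Lemma 3.1 and (5.1) now give
$$
\begin{aligned}
q_{(j+1)\delta}(\psi)&\le\|e^{-\delta\mathcal L}\psi\|+\Big(\int_0^\delta q_{j\delta}(be^{-s\mathcal L}\psi)^2\mathrm ds\Big)^{1/2}\\
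&\le e^{-\sqrt\lambda}+M\lambda^{-n}+M\lambda^{-j/4-1/2}\le\lambda^{-(j+1)/4}.
\end{aligned}
$$
This completes the induction. Since $n\delta\le\lambda^{-1/4}$ and $\lambda^{-n/4}\le e^{-\Lambda(\lambda)/5}$, the space $V_n$ has the required properties. ∎

**Proof of Theorem 2.2.** We may shrink $B$. Let $B'$ be the concentric ball of half the radius. For $\psi$ supported in $B'$, let $u^B$ be the analogue of $u$ for the Dirichlet problem in $B$, extended by zero.

Let $X$ be an auxiliary Brownian motion on $D$ with generator $\Delta$. Let $\mathcal E_t$ be the event that $X_s\notin B$ for some $s\in[0,t]$. By the Feynman–Kac formula, the $n$th kernel of $u-u^B$ in (3.1), evaluated at $x$, is
$$
\mathbf E_x\Big[\psi(X_t)\,e^{\int_0^t(a(X_s)-\gamma)\mathrm ds}\prod_{j=1}^nb(X_{t-t_j});\ \mathcal E_t\Big].
$$
Its square is at most $M^{2n}e^{-2M^2t}\,\mathbf E_x[|\psi(X_t)|^2;\mathcal E_t]$. Integrate over the simplex, sum over $n$, and integrate in $x$. Reversing the path of $X$, we obtain
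$$
\mathbb E\|u(t)-u^B(t)\|^2\le\int_{B'}|\psi(y)|^2\,\mathbf P_y(\mathcal E_t)\,\mathrm dy\le Ce^{-c/t}\|\psi\|^2.\tag{5.2}
$$

Apply Lemma 5.1 in $B$ with $\lambda=k^{1/5}$, and let $r$ be the codimension of the subspace. The subspace contains a unit vector $\psi$ in the span of the first $r+1$ Dirichlet eigenfunctions of $-\Delta$ on $B'$. For large $k$,
$$
\|\psi\|_{H^1}\le C(r+1)^{1/N}\le\lambda^5=k .
$$
Put $t_0=\lambda^{-1/4}$. For $t\le t_0$, (5.2) gives $\mathbb E\int_{D\setminus B}|u(t)|^2\mathrm dx\le Ce^{-c\lambda^{1/4}}$. For $t\ge t_0$, monotonicity, (5.2) and Lemma 5.1 give
$$
q_t(\psi)\le q_{t_0}(\psi)\le e^{-\Lambda(\lambda)/5}+Ce^{-c\lambda^{1/4}}.
$$
Since $\Lambda(\lambda)\ge\Lambda(k)/25$, we may take $\varphi_0=\psi$. ∎

**Proof of Corollary 2.3.** Let $\log k=\alpha\sqrt{L\log L}$, with $\alpha>0$ fixed. Then $\Lambda(k)=(2\alpha^2+o(1))L$ as $\varepsilon\to0$. For large $\alpha$, the datum $\varphi_0/k$ from Theorem 2.2 is admissible, so $\mathfrak m(\varepsilon)\ge1/k$.If $b$ has the form (2.2) and $\alpha$ is small, Theorem 2.1 gives $\mathfrak m(\varepsilon)\le\varepsilon^{1/2}+1/k$. ∎

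## 6. Proofs of Theorems 2.4 and 2.5

In this section $D=\mathbb T^N$, $J=J_n$, and $n$ is large. We often omit the index $n$.

**Proof of Theorem 2.4.** Set
$$
\ell=\lfloor\kappa^{1/(N+4)}\rfloor,\qquad d=\ell^N,\qquad Y=\big\lceil e^{(\log\ell)^3}\big\rceil,\qquad s=N+3 .
$$
Both $\ell^C$ and $e^{C\Lambda(\kappa)\log K}$ are $Y^{o(1)}$.

Let $G_0,G_1,\dots$ be Gaussian fields of order $s$. Let $Z_n$ be uniformly distributed on the integers in $[Y_n,2Y_n]$. Take all of these independent. We define $\mathfrak p$ as the law of
$$
g=G_0+\sum_{n\ge1}Y_n^{-5/4}\zeta_n,\qquad\zeta_n=(1+Y_n^{-1/16}G_n)\cos(Z_nx_1).
$$
The series converges absolutely in $C^1$ almost surely. Let $\Xi$ be the sum of the $W^{1,\infty}$ norms of $b_0$ and of all the terms of $g$. It suffices to work on the event $\Xi\le M$ for a fixed integer $M$. We define $\mathcal L$ with this $M$.

Let $E$ be the real span of the eigenfunctions of $\mathcal L$ with eigenvalues at most $\ell$. We shall show that
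$$
q^b(f)\ge\tfrac12Y^{-9}\|f\|\qquad\text{for all }f\in E,\tag{6.1}
$$
except on subsets of $\{\Xi\le M\}$ whose probabilities are summable in $n$. Write
$$
\tau=Y^{-5/4},\qquad\delta=Y^{-1/16},\qquad w=1+\delta G_n,\qquad\tilde b=b-\tau\zeta_n .
$$
The function $\tilde b$ is independent of $(G_n,Z_n)$.

**Step 1. Many observable directions in every small cube.** Divide $\mathbb T^N$ into cubes $Q$ of side $2\pi\ell^{-N-1}$. Divide each $Q$ into $\ell^{2N}$ subcubes. In $2d$ of them, place a rescaled copy of a fixed smooth bump function, and let $E_Q$ be the span of these copies. Then
$$
\|v\|_{H^r}\le C\ell^{r(N+3)}\|v\|\qquad(v\in E_Q,\ 0\le r\le s).
$$
Let $\mathcal B_Q$ be the set of coefficients $\phi$ with $\sigma_d(\mathcal S_\phi|_{E_Q})<Y^{-1/200}$. We claim that, apart from summable probabilities,
$$
\tilde b\notin\mathcal B_Q\quad\text{for every }Q.\tag{6.2}
$$

Let $\Pi$ be the product Fejér mean of order $K^4$, and put
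$$
\phi_z=\phi+z(K^{-1}g_J-\Pi\phi).
$$
If $\|\phi\|_{W^{1,\infty}}\le M+1$, then $\|\phi-\Pi\phi\|_\infty\le K^{-3}$. So $\phi_1=K^{-1}g_J+(\phi-\Pi\phi)$ satisfies (4.2) with amplitude $K^{-1}$. Lemma 4.1 gives $\|\mathcal S_{\phi_1}v\|\ge e^{-C\Lambda(\kappa)}\|v\|$ on $E_Q$. Put $z_0=K^{-5s-1}$, and apply Lemma 3.4 with base point $\phi_1$ and $\eta=z_0^2$. We obtain
$$
\big|\{z\in[0,z_0]:\ \phi_z\in\mathcal B_Q\}\big|\le z_0^2.\tag{6.3}
$$

Condition on $b_1=\tilde b-G_0$, assuming $\|b_1\|_{W^{1,\infty}}\le M$. Passing from $\tilde b$ to $\tilde b_z$ multiplies at most $CK^{4N}$ Gaussian coordinates by factors in $[1-z,1]$. It also adds the function $z(K^{-1}g_J-\Pi b_1)$, whose $H^s$ norm is at most $CzK^{4s}$. For $z\le z_0$, the two conditional laws are therefore at total variation distance at most $zK^{5s}\le K^{-1}$.

Moreover, $\|\tilde b_z\|_{W^{1,\infty}}\le M$ implies $\|\tilde b\|_{W^{1,\infty}}\le M+1$. Averaging over $z\in[0,z_0]$ and using (6.3), we find
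$$
\operatorname{Prob}\big(\tilde b\in\mathcal B_Q,\ \|\tilde b\|_{W^{1,\infty}}\le M\ \big|\ b_1\big)\le z_0+K^{-1}.
$$
There are at most $K^{1/2}$ cubes. This proves (6.2).

**Step 2. The frequency $Z$ is nearly absent from $\tilde b$.** Condition on $\tilde b$, assuming $\|\tilde b\|_{W^{1,\infty}}\le M$, and let $c_\nu$ be its Fourier coefficients. The average over $Z$ of $\|\tilde b\cos(Zx_1)\|_{H^{-2}}^2$ is at most
$$
\frac CY\sum_{j=Y}^{2Y}\sum_\nu\frac{|c_\nu|^2}{(1+||\nu_1|-j|)^4}\le CY^{-4}+\frac CY\sum_{|\nu_1|\ge Y/2}|c_\nu|^2\le CY^{-3}.
$$
By Markov's inequality, apart from summable probabilities,
$$
\|\tilde b\cos(Zx_1)\|_{H^{-2}}\le Y^{-11/8}=\tau\delta^2 .\tag{6.4}
$$
Likewise, $\|G_n\|_{C^2}\le\ell$ apart from summable probabilities.

**Step 3. Extraction of $G_n$.** Assume the two bounds of Step 2, and let $f\in E$ have norm one. Since $a$ is smooth, $\|f\|_{C^s}\le\ell^C$. Put
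$$
h(\lambda)=\frac{Z^2\lambda}{(\lambda+Z^2)^2}.
$$
Then $h(Z^2)=1/4$, $0\le h(\lambda)\le\lambda Z^{-2}$, and $|h'|\le Z^{-2}$.

Let $v$ be real with $\|v\|_{H^2}=1$. By (4.6), $(\mathcal L-Z^2)\zeta v$ has norm at most $CY$ in $L^2$. Its norm in $H^{-1}$ is at most $C$, as one sees by writing $Z\sin(Zx_1)=-\partial_1\cos(Zx_1)$. The spectral theorem gives
$$
\|(h(\mathcal L)-\tfrac14)\zeta v\|\le CY^{-1},\qquad\|(h(\mathcal L)-\tfrac14)\zeta v\|_{H^{-1}}\le CY^{-2}.
$$
The same bounds hold for $f$, with an extra factor $\ell^C$.

Now expand $\langle h(\mathcal L)bf,bv\rangle$ using $b=\tilde b+\tau\zeta$.

- The term $\langle h(\mathcal L)\tilde bf,\tilde bv\rangle$ is $O(\ell^CY^{-2})$, since $\tilde bf$ and $\tilde bv$ are in $H^1$.
- Each cross term equals $\frac\tau4\int\tilde b\cos(Zx_1)wfv\,\mathrm dx+O(\tau\ell^CY^{-2})$. By (6.4), this is $O(\ell^C\tau^2\delta^2)$.
- The last term equals $\frac{\tau^2}8\int w^2fv\,\mathrm dx+O(\tau^2\ell^CY^{-1})$, after one integration by parts.

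Since $w^2=1+2\delta G_n+\delta^2G_n^2$, we obtain
$$
\frac4{\tau^2\delta}\,b\,h(\mathcal L)\,bf=f_0+G_nf+\varrho,\qquad f_0=\frac4{\tau^2\delta}\,\tilde b\,h(\mathcal L)\,\tilde bf+\frac f{2\delta}.\tag{6.5}
$$
Here $\|\varrho\|_{H^{-2}}\le\ell^C\delta$ and $\|f_0\|_{H^{-2}}\le\ell^CY^{9/16}$. The function $f_0$ does not depend on $G_n$.

We have $h(\mathcal L)=R_{Z^2}(I-R_{Z^2})$. Hence Lemma 3.2 gives
$$
q^b(b\,h(\mathcal L)\,bf)\le Z\,q^b(bf)\le Z\big(2\ell\,q^b(f)\big)^{1/2}.
$$
Apply $R=R_{Y^{1/64}}$ to (6.5). This operator does not increase $q^b$, and $\|R\|_{H^{-2}\to L^2}\le CY^{1/64}$. Also, $|q^b-q^{\tilde b}|\le C\tau\|\cdot\|$, because $b\mapsto\mathcal S_b$ is locally Lipschitz. Therefore
$$
\begin{aligned}
q^{\tilde b}\big(R(f_0+G_nf)\big)&\le Y^4q^b(f)^{1/2}+\ell^CY^{1/64}(\delta+\tau Y^{9/16})\\
&\le Y^4q^b(f)^{1/2}+Y^{-1/32}.
\end{aligned}\tag{6.6}
$$

**Step 4. Proof of (6.1).** Condition on $\tilde b$ and $Z$, assuming (6.2) and (6.4), and fix a unit vector $f\in E$. Sobolev embedding gives $\|\nabla f\|_\infty\le C\ell^{N/2+1}$. So $|f|\ge c$ on some cube $Q$.

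By (6.2), there is a $d$-dimensional subspace $V\subset E_Q$ on which $\|\mathcal S_{\tilde b}v\|\ge Y^{-1/200}\|v\|$. For $v\in V$, put $y=v/f$, extended by zero outside $Q$. Then $\|y\|_{H^s}\le\ell^C\|v\|$, and
$$
q^{\tilde b}(R(yf))\ge q^{\tilde b}(v)-Y^{-1/64}\|\mathcal Lv\|\ge Y^{-1/100}\|y\|_{H^s}.\tag{6.7}
$$

Decompose $G_n$ into a standard Gaussian vector $y$ in the subspace $V/f$ of $H^s$ and an independent remainder. Condition also on the remainder. By (6.7), the set of $y$ for which the left side of (6.6) is at most $2Y^{-1/32}$ has diameter at most $4Y^{1/100-1/32}\le e^{-1}$. Its Gaussian measure is thus at most $e^{-d}$. Outside this set, (6.6) gives $q^b(f)\ge Y^{-9}$, provided that $\Xi\le M$ and $\|G_n\|_{C^2}\le\ell$.

Since $\dim E\le C\ell^{N/2}$, the unit sphere of $E$ has a $\frac12Y^{-9}$-net with at most $\exp(C\ell^{N/2}\log Y)\le e^{d/2}$ points. A union bound and the inequality $q^b\le\|\cdot\|$ give (6.1), with an additional exceptional probability $e^{-d/2}$. By the Borel–Cantelli lemma, almost surely on $\{\Xi\le M\}$, (6.1) holds for all large $n$.

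**Step 5. End of the proof.** It suffices to consider real $\psi\in H^1$. Put $\psi_1=e^{-\ell^{-1/2}\mathcal L}\psi$, and let $f$ be the projection of $\psi_1$ onto $E$. Then
$$
\|\psi-\psi_1\|\le C\ell^{-1/4}\|\psi\|_{H^1},\qquad\|\psi_1-f\|\le e^{-\sqrt\ell}\|\psi\|,\qquad q^b(\psi_1)\le q^b(\psi).
$$
For large $n$ we have $Y^9e^{-\sqrt\ell}\le\ell^{-1}$. So (6.1) yields
$$
\|\psi\|\le2Y^9q^b(\psi)+C\ell^{-1/4}\|\psi\|_{H^1}.
$$
Given $k$, choose the least admissible $n$ with $C\ell_n^{-1/4}\le k^{-1}$. Then $\log Y_n\le C(\log k)^3$, which proves (2.4). ∎

**Proof of Theorem 2.5.** Compactness and (i) follow from Lemma 5.1, with $\lambda=j^{1/(N+5)}$, and the min–max principle.

For (ii), there is a $j$-dimensional space of trigonometric polynomials on which $\|v\|_{H^1}\le2j\|v\|$. Apply (2.3) on this space with $k=4j$.

For (iii), let $d_n=\lfloor\kappa_n^{1/2}\rfloor$ and $b_n=K_n^{-2\lceil s\rceil-1}g_{J_n}$. By (4.1), both $\|b_n\|_{H^s}$ and $\|b_n\|_\infty$ are at most $K_n^{-1}$. Apply Lemma 4.1 with $b'=b''=0$. It gives $\|\mathcal S_{b_n}v\|\ge e^{-C\Lambda(\kappa_n)}\|v\|$ on the span of the functions $\cos jx_1$ and $\sin jx_1$, $1\le j\le d_n$.

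Fix an integer $M$, and let $\mathcal B_n$ be the set of coefficients $b$ with
$$
\sigma_{d_n}(\mathcal S_b)<e^{-C_M\Lambda(\kappa_n)\log n}.
$$
If $C_M$ is large enough, Lemma 3.4 with $\eta=n^{-2}$ shows that
$$
\big|\{\beta\in[-M,M]:\ b_n+\beta f\in\mathcal B_n\}\big|\le Mn^{-2}\qquad\text{whenever }\|f\|_\infty\le M+1 .
$$
For $M^{-1}\le|\beta|\le M$, comparing the laws of $G$ and $G+b_n/\beta$ gives
$$
\operatorname{Prob}(\beta G\in\mathcal B_n,\ \|G\|_\infty\le M)\le\operatorname{Prob}(b_n+\beta G\in\mathcal B_n,\ \|G\|_\infty\le M+1)+MK_n^{-1}.
$$
The integrals of the right side over these $\beta$ are summable in $n$. By the Borel–Cantelli lemma, almost every pair $(\beta,G)$ in this range satisfies $\beta G\notin\mathcal B_n$ for all large $n$.

If $d_{n-1}<j\le d_n$, then $\sigma_j\ge\sigma_{d_n}$, $\kappa_n\le j^C$ and $n\le C\log\log j$. Since $M$ is arbitrary, (iii) follows. ∎

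## 7. Further comments

### 7.1. Cost of approximate controllability for the backward stochastic heat equation

Let $\omega\subset\mathbb R^N$ be equidistributed, and let $\mathcal I\subset(0,T)$ have positive measure. Consider
$$
\mathrm dy+\Delta y\,\mathrm dt=(-ay-bz+\mathbf 1_{\omega\times\mathcal I}v)\,\mathrm dt+z\,\mathrm dW(t),\qquad y(T)=0,\tag{7.1}
$$
with a control $v\in L^2_{\mathbb F}(0,T;L^2(\mathbb R^N))$. This system is well posed (see [17]). For the deterministic heat equation on a bounded domain, the cost of precision $1/k$ is exponential in a power of $k$ (see [5]). Here it is quasi-polynomial.

**Corollary 7.1.** *Let $b$ have the form (2.2). For every real $y_0\in H^1(\mathbb R^N)$ and $k\ge16$, there is a control such that*
$$
\|y(0)-y_0\|\le k^{-1}\|y_0\|_{H^1},\qquad\|v\|_{L^2_{\mathbb F}}\le e^{C\Lambda(k)}\|y_0\|_{H^1}.
$$
*If $\omega$ misses a ball, then the order $\Lambda(k)$ cannot be improved for any $a,b\in L^\infty$.*

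*Proof.* Itô's formula gives
$$
\langle\varphi_0,y(0)\rangle=-\mathbb E\int_{\omega\times\mathcal I}\varphi v\,\mathrm dx\,\mathrm dt.\tag{7.2}
$$
Apply (2.3) to $\psi=e^{-\mathcal L/k}\varphi_0$. We have
$$
q(\psi)\le q(\varphi_0),\qquad\|\psi\|_{H^1}\le Ck^{1/2}\|\varphi_0\|,\qquad\|\psi-\varphi_0\|_{H^{-1}}\le Ck^{-1/2}\|\varphi_0\|.
$$
Replace $k$ by $Ck^2$ and use Lemma 3.5. This gives
$$
|\langle\varphi_0,y_0\rangle|\le\|y_0\|_{H^1}\Big[e^{C\Lambda(k)}\Big(\mathbb E\int_{\omega\times\mathcal I}|\varphi|^2\mathrm dx\,\mathrm dt\Big)^{1/2}+k^{-1}\|\varphi_0\|\Big].
$$
By the Hahn–Banach and Riesz theorems, there are an adapted $v$ with the stated bound and a function $\varrho$ with $\|\varrho\|\le k^{-1}\|y_0\|_{H^1}$ such that
$$
\langle\varphi_0,y_0\rangle=-\mathbb E\int_{\omega\times\mathcal I}\varphi v\,\mathrm dx\,\mathrm dt+\langle\varphi_0,\varrho\rangle\qquad\text{for all }\varphi_0 .
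$$
By (7.2), $y(0)=y_0-\varrho$.

Conversely, let $y_0=\varphi_0$ be given by Theorem 2.2, with $k/2$ in place of $k$ and a ball disjoint from $\omega$. Any control that achieves the stated precision gives $\langle\varphi_0,y(0)\rangle\ge1/2$. Then (7.2) implies $\|v\|_{L^2_{\mathbb F}}\ge e^{c\Lambda(k)}\|y_0\|_{H^1}$ for large $k$. ∎

### 7.2. Time-dependent coefficients and a remaining gap

Theorem 2.2 needs the time independence of $b$. Take $D=\mathbb T^1$, $a=0$ and $T=1$. For each $j\ge1$, let $b=j^{-1}\cos jx$ on the first half of the time interval $((j+1)^{-2},j^{-2})$, and $b=j^{-1}\sin jx$ on the second half. The Itô isometry and the identity $\mathbb E\varphi(t)=e^{t\Delta}\varphi_0$ give
$$
\mathbb E\Big|\int\varphi(x,1)\,\mathrm dx\Big|^2\ge\Big|\int\varphi_0\,\mathrm dx\Big|^2+\int_0^1|\langle b(t),e^{t\Delta}\varphi_0\rangle|^2\mathrm dt\ge c\|\varphi_0\|_{H^{-5/2}}^2 .
$$
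Interpolation with $H^1$ then yields Hölder stability.

For typical time-independent coefficients, our stability estimate does not match the obstruction in Theorem 2.2. Theorem 2.5(iii) suggests that $(\log k)^3$ in (2.4) can be lowered to about $\Lambda(k)$. We have not proved this.

## 8. Appendix

**Proof of Lemma 3.3.** Let $\mathcal X$ consist of the functions that vanish on $(0,2^{-n})$ and are polynomials of degree less than $n$ on each interval $(2^{-j-1},2^{-j})$, $0\le j<n$. Its dimension is $n^2$.

Let $s_0$ be the midpoint of such an interval. Then $|e^{-\lambda s}|\le1$ on the complex disc $|s-s_0|\le s_0$, while $|s-s_0|\le s_0/3$ on the interval. By Cauchy's estimates, the Taylor polynomial has error at most $\frac32\,3^{-n}$ there. The distance to $\mathcal X$ is therefore at most $\frac32\,3^{-n}+2^{-n/2}$. Take $n=\lceil C\log(1/\eta)\rceil$. ∎

**Proof of Lemma 3.4.** We use Cartan's minimum modulus estimate [10, Lecture 11]. If $\Phi$ is entire and $\Phi(0)\ne0$, then
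$$
\log\Big|\frac{\Phi(z)}{\Phi(0)}\Big|\ge-C_0\log\frac1\eta\ \cdot\ \log\max_{|\zeta|\le2e}\Big|\frac{\Phi(\zeta)}{\Phi(0)}\Big|
$$
for $|z|\le1$ outside discs whose diameters sum to at most $\eta$. The constant $C_0$ is absolute.

Choose orthonormal bases $(v_i)$ of $E$ and $(\chi_j)$ of $\mathcal S_{b_1}E$. Put
$$
\Phi(z)=\det\big(\mathbb E\langle\mathcal S_{b_1+zf}v_i,\chi_j\rangle\big)_{i,j\le2d}.
$$
By (3.1), $\Phi$ is entire, and $\|\mathcal S_{b_1+zf}\|\le e^C$ for $|z|\le2e$. So $|\Phi|\le e^{2dC}$ on this disc. By assumption, $|\Phi(0)|\ge e^{-2d\Theta}$. Outside the exceptional set we therefore have $|\Phi(z)|\ge e^{-Cd\Theta\log(1/\eta)}$.

On the other hand, $|\Phi(z)|$ is at most the product of the $2d$ singular values of $\mathcal S_{b_1+zf}|_E$. This product is at most $e^{dC}\sigma_d(\mathcal S_{b_1+zf}|_E)^d$. Taking $d$th roots proves the lemma. ∎
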